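# A SHORT CONVERGENCE PROOF FOR THE EXACT LINE SEARCH METHOD FOR ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous algebraic Riccati equation that has a positive semidefinite quadratic coefficient and a stabilizing solution. Benner and Byers proved that Newton's method with exact line search, started from a stabilizing matrix, converges quadratically to this solution if the system is controllable and the step sizes stay away from zero. Guo and Laub replaced controllability by stabilizability. We give a short proof of their theorem that uses no controllability theory. It rests on one monotone quantity, which bounds both the iterates and the Newton directions. The proof also shows that the assumption on the step sizes can be dropped.

**Key words.** continuous algebraic Riccati equations, Newton's method, exact line search, stabilizing solution, quadratic convergence

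**AMS subject classifications.** 15A24, 65F30, 93B40

## 1. Introduction

Let $A,D,C$ be real $n\times n$ matrices, with $D$ and $C$ symmetric. We study real symmetric solutions of the continuous algebraic Riccati equation (CARE)

$$\mathcal R(X)=XDX-XA-A^TX-C=0. \tag{1.1}$$

A matrix is *stable* if its eigenvalues have negative real parts, and a symmetric matrix $X$ is *stabilizing* if $A-DX$ is stable. The pair $(A,D)$ is *stabilizable* if $A-DK$ is stable for some $K$. We write $X\ge Y$ when $X-Y$ is positive semidefinite, and call a solution *maximal* if it is the greatest symmetric solution in this order. The norm $\|\cdot\|$ is always the Frobenius norm.

For symmetric $X$ and $S$ we have the exact expansion

$$\mathcal R(X+S)=\mathcal R(X)+\mathcal R'_X(S)+SDS, \tag{1.2}$$

where

$$\mathcal R'_X(S)=-(A-DX)^TS-S(A-DX).$$

Newton's method for (1.1) was analyzed by Kleinman [6]; see also [7]. Its first step can be very long, and Benner and Byers [1] proposed the following remedy.

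**Algorithm 1.1** (exact line search method).

1. *Take a stabilizing symmetric matrix $X_0$.*
2. *For $k=0,1,\dots$:*
   - *obtain $N_k$ from the Lyapunov equation $\mathcal R'_{X_k}(N_k)=-\mathcal R(X_k)$;*
   - *let $t_k$ be any minimizer of $\|\mathcal R(X_k+tN_k)\|^2$ over $0\le t\le2$;*
   - *set $X_{k+1}=X_k+t_kN_k$.*

The next result was proved in [1] for controllable $(A,D)$. The form stated here was conjectured in [1] and is the main theorem of Guo and Laub [5, Theorem 2.5].

**Theorem 1.2.** *Let $D\ge0$, let $(A,D)$ be stabilizable, and let (1.1) have a stabilizing maximal solution $X_+$. If $t_k\ge t_L$ for all $k$ and some constant $t_L>0$, then the iterates of Algorithm 1.1 are well defined and converge quadratically to $X_+$. If some $t_k$ is zero, then $X_k=X_+$.*

The proof in [5] shows that every sequence of stabilizing matrices with bounded residuals is bounded. It passes to the Kalman normal form of $(A,D)$, treats the controllable block by a boundedness lemma from [1], and treats the other two blocks by a uniform bound for Sylvester equations. The stability of the iterates and the convergence argument itself are then taken from [1]. A lower bound on the step sizes also appears in later theory for inexact versions of the method [2, Theorem 6].

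In this note we prove all of Theorem 1.2 directly, and without the hypothesis $t_k\ge t_L$ (Theorem 2.3). The main observation is that the scalar

$$\|N_k\|+\operatorname{tr}(X_k+N_k-X_+)$$

never increases, whichever step sizes in $[0,2]$ are used. It bounds both $\|X_k-X_+\|$ and $\|N_k\|$, and once the directions $N_k$ are bounded the line search forces the residuals to zero. The boundedness lemmas of [1] and [5] for arbitrary sequences are neither used nor reproved.

*Remark* 1.1. Several ingredients are known. The residual formula (2.3) and the stability assertion of Lemma 2.1 are due to Benner and Byers [1], and the eigenvector argument we use for the latter is the classical one for Newton's method [7]. For $t_k\equiv1$, the monotonicity in Lemma 2.1 is Kleinman's [6]. For relaxed steps it was observed, in the setting of the linear-quadratic regulator, by Bu, Mesbahi, and Mesbahi [4], whose step size $\eta$ corresponds to $t/2$; see [3] for discrete time. We include proofs of all these facts. To our knowledge, the bound in Lemma 2.2 and the resulting removal of $t_L$ are new.

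## 2. Proving convergence by bounding the Newton directions

We need two textbook facts on linear matrix equations (see [7] or [8]).

**(L)** If $B$ is stable and $W$ is symmetric, then $-B^TS-SB=W$ has the unique solution $S=\int_0^\infty e^{sB^T}We^{sB}\,ds$. Thus, for stabilizing $X$, the map $\mathcal R'_X$ is invertible on the symmetric matrices, and $\mathcal R'_X(S)\ge0$ implies $S\ge0$.

**(S)** If no eigenvalue of $P$ is the negative of an eigenvalue of $Q$, then $PS+SQ=0$ implies $S=0$.

Throughout this section, $D\ge0$ and $X_+$ is a stabilizing solution of (1.1). By (1.2), replacing $A$, $C$, $X_k$ with $A-DX_+$, $0$, $X_k-X_+$ changes none of $A-DX_k$, $\mathcal R(X_k)$, $N_k$, $t_k$. We may therefore assume that

$$X_+=0,\qquad C=0,\qquad A\text{ is stable}. \tag{2.1}$$

Then, for all symmetric $X$ and $Y$,

$$\mathcal R'_X(Y)=\mathcal R(Y)+XDX-(Y-X)D(Y-X), \tag{2.2}$$

since both sides equal $XDY+YDX-A^TY-YA$.

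Whenever $N_k$ is defined, (1.2) gives

$$\mathcal R(X_k+tN_k)=(1-t)\mathcal R(X_k)+t^2N_kDN_k. \tag{2.3}$$

Let $Y_k=X_k+N_k$ be the point that a full Newton step would reach. Then $\mathcal R(Y_k)=N_kDN_k$ by (2.3), so (2.2) yields

$$\mathcal R'_X(Y_k)=XDX+t(2-t)N_kDN_k\qquad\text{for }X=X_k+tN_k. \tag{2.4}$$

In the next two lemmas, $X_0$ is stabilizing and the $t_k$ may be arbitrary numbers in $[0,2]$.

**Lemma 2.1.** *Under (2.1), every $X_k$ is well defined and stabilizing, and $Y_0\ge Y_1\ge\cdots\ge0$.*

*Proof.* Suppose that $X_k$ is stabilizing, so that $N_k$ exists by (L). Taking $t=0$ and $t=t_k$ in (2.4), we get

$$\mathcal R'_{X_k}(Y_k)=X_kDX_k,\qquad \mathcal R'_{X_{k+1}}(Y_k)\ge X_{k+1}DX_{k+1}. \tag{2.5}$$

The first relation and (L) give $Y_k\ge0$. If $(A-DX_{k+1})v=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$, the second relation gives

$$0\ge-2(\operatorname{Re}\lambda)\,v^*Y_kv\ge (X_{k+1}v)^*D(X_{k+1}v).$$

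Since $D\ge0$, this forces $DX_{k+1}v=0$. Hence $Av=\lambda v$, contrary to the stability of $A$. So $X_{k+1}$ is stabilizing, and by induction (2.5) holds for all $k$.

Subtracting the first relation at index $k+1$ from the second at index $k$, we find $\mathcal R'_{X_{k+1}}(Y_k-Y_{k+1})\ge0$. Thus $Y_k\ge Y_{k+1}$ by (L). □

**Lemma 2.2.** *Under (2.1), $\|N_k\|\le M$ and $\|X_k\|\le M$ for all $k$, where $M=\|N_0\|+\operatorname{tr}Y_0$.*

*Proof.* Since $Y_k-X_{k+1}=(1-t_k)N_k$, we have

$$N_{k+1}=Y_{k+1}-X_{k+1}=(1-t_k)N_k-(Y_k-Y_{k+1}).$$

Now $|1-t_k|\le1$, and $\|P\|\le\operatorname{tr}P$ for every $P\ge0$. Lemma 2.1 therefore gives

$$\|N_{k+1}\|+\operatorname{tr}Y_{k+1}\le\|N_k\|+\operatorname{tr}Y_k .$$

Hence $\|N_k\|+\|Y_k\|\le\|N_k\|+\operatorname{tr}Y_k\le M$. This bounds both $N_k$ and $X_k=Y_k-N_k$. □

The following result contains Theorem 1.2. Stabilizability is implied by its hypotheses, and the maximality of $X_+$ is not used.

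**Theorem 2.3.** *Let $D\ge0$, and let $X_+$ be a stabilizing solution of (1.1). For any stabilizing $X_0$ and any choice of the minimizers $t_k$, the iterates of Algorithm 1.1 are well defined and stabilizing, $X_k\to X_+$, and there is a constant $c$ such that*

$$\|X_{k+1}-X_+\|\le c\,\|X_k-X_+\|^2,\qquad k\ge0.$$

*If some $t_k$ is zero, then $X_k=X_+$.*

*Proof.* Assume (2.1). The iterates are well defined and stabilizing by Lemma 2.1. Put $r_k=\|\mathcal R(X_k)\|$. By (2.3) and the minimizing property of $t_k$,

$$r_{k+1}\le(1-t)r_k+t^2\|D\|\,\|N_k\|^2\qquad\text{for all }t\in[0,1]. \tag{2.6}$$

*Convergence.* With $t=0$, (2.6) shows that $r_k$ decreases to a limit $r\ge0$. Letting $k\to\infty$ in (2.6) and using Lemma 2.2, we obtain $r\le t\|D\|M^2$ for every $t\in(0,1]$. Hence $r=0$, and every limit point $X$ of $\{X_k\}$ satisfies

$$A^TX+X(A-DX)=-\mathcal R(X)=0.$$

Here $A^T$ is stable, while $A-DX$ is a limit of stable matrices and so has its spectrum in the closed left half-plane. By (S), $X=0$. Since $\{X_k\}$ is bounded, $X_k\to0$.

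*Rate.* The map $\mathcal R'_0$ is invertible by (L). As $X_k\to0$ and $\mathcal R(X_k)=\mathcal R'_0(X_k)+X_kDX_k$, we have $r_k=O(\|X_k\|)$ and $\|X_k\|=O(r_k)$. As $\mathcal R'_{X_k}\to\mathcal R'_0$, we also have $\|N_k\|=O(r_k)$. Taking $t=1$ in (2.6), we conclude that

$$\|X_{k+1}\|=O(r_{k+1})=O(\|N_k\|^2)=O(r_k^2)=O(\|X_k\|^2).$$

Since $X_k=0$ implies $X_{k+1}=0$, one constant serves for all $k$.

*Zero steps.* If $t_k=0$, then $X_{k+1}=X_k$, so choosing $t_j=0$ for all $j\ge k$ is a valid run of the algorithm. That run converges to $X_+$ and is constant from index $k$ on. Therefore $X_k=X_+$. □

*Remark* 2.1. Under the hypotheses of Theorem 2.3, a threshold $t_L$ exists automatically for each run that does not reach $X_+$ in finitely many steps. In such a run every $t_k$ is positive, and $r_k>0$ for large $k$. By (2.3),

$$|1-t_k|\,r_k\le r_{k+1}+4\|D\|\,\|N_k\|^2=O(r_k^2).$$

Thus $t_k\to1$, and so $\inf_k t_k>0$.

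## REFERENCES

[1] P. Benner and R. Byers, *An exact line search method for solving generalized continuous-time algebraic Riccati equations*, IEEE Trans. Automat. Control, 43 (1998), pp. 101–107.

[2] P. Benner, M. Heinkenschloss, J. Saak, and H. K. Weichelt, *Efficient solution of large-scale algebraic Riccati equations associated with index-2 DAEs via the inexact low-rank Newton-ADI method*, arXiv:1804.01410, 2018.

[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, *LQR through the lens of first order methods: Discrete-time case*, arXiv:1907.08921, 2019.

[4] J. Bu, A. Mesbahi, and M. Mesbahi, *Policy gradient-based algorithms for continuous-time linear quadratic control*, arXiv:2006.09178, 2020.

[5] C.-H. Guo and A. J. Laub, *On a Newton-like method for solving algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 694–698.

[6] D. L. Kleinman, *On an iterative technique for Riccati equation computations*, IEEE Trans. Automat. Control, 13 (1968), pp. 114–115.

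[7] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Clarendon Press, Oxford, 1995.

[8] P. Lancaster and M. Tismenetsky, *The Theory of Matrices*, 2nd ed., Academic Press, Orlando, 1985.
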